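# Upper and Lower Bounds on the Agent-Averaged Regret of Continuous-Time Distributed Online Convex Optimization with Link Latency

Claude

*Autonomous unpublished manuscript*

**Abstract.** For continuous-time online convex optimization, Sun and Hu obtained a constant static regret for one agent and an $O(\sqrt T)$ bound for a network, where the regret is averaged over the agents. This paper studies how far the network bound can be improved when every link has a positive latency. The losses are convex and Lipschitz on $\mathbb R^n$, the decisions are unconstrained, the comparator is bounded, and the messages are unrestricted.

If each agent observes its whole local loss, the averaged regret can be kept at $O(n)$ for all $T$, although some individual agent has worst-case regret $\Omega(\sqrt T)$. Gradients suffice for the same bound if the losses are Lipschitz in time and the agents have no speed limit. This covers the assumptions of Sun and Hu.

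Without regularity in time, deterministic agents that observe their losses only to first order at their own decisions have minimax regret $\Theta(T^{1/3})$ for smooth losses and $\Theta(T^{1/2})$ in general, in every dimension. In high dimension these rates are also optimal for randomized agents that observe whole functions. For such agents, all other dimensions are settled within a factor $O(\sqrt{\log T})$. On paths, cycles, square grids and complete graphs, the bounds also match in the latency, the network size and the smoothness, up to the same factor.

## I. Introduction

Online convex optimization asks for decisions whose accumulated loss is close to that of the best fixed point. In discrete time the difference, called the static regret, is of order $\sqrt T$ for Lipschitz losses [2]. In continuous time a single agent can react while the loss accumulates, and its regret can be bounded independently of $T$ [3].

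Sun and Hu [1] proved such a constant bound for an online Nesterov flow. They also considered $N$ agents with local losses $f_{i,t}$ and decisions $x_j(t)$. Following [5], they used the agent-averaged regret

$$\mathcal R(T)=\sup_{\|z\|\le D}\int_0^T\Big(\frac1N\sum_{j=1}^N\sum_{i=1}^N f_{i,t}(x_j(t))-\sum_{i=1}^N f_{i,t}(z)\Big)dt, \tag{1}$$

where $D$ bounds the offline minimizer. Their bound for (1) is $O(\sqrt T)$, with instantaneous links. An earlier distributed continuous-time method is given in [4].

In discrete time, the optimal regret of an *individual* agent is known up to logarithmic factors [6], and feedback delays are treated in [7]. Regrets aggregated over the agents are studied in [5], [8], [9]. For general convex losses, all of these static bounds are of order $\sqrt T$.

The lower bounds in this literature hide random signs from distant agents. That argument works in continuous time as soon as the links have a latency, which suggests that $\sqrt T$ is the price of the network. However, it only concerns the uninformed agents. The informed agents can have negative regret, and (1) lets the two effects cancel.

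This leads to the question studied here: *can a network with latency retain the constant regret of a single continuous-time agent, and when it cannot, what is the optimal rate?*

Let $H$ be the time a message needs to cross the network. Let $G$ bound the gradients, and let $\beta\in[G/D,\infty]$ be their Lipschitz constant. For $T\ge H$ put

$$K=T/H,\qquad \kappa=\beta D/G,\qquad \Gamma=\min\{K^{1/2},(\kappa K)^{1/3}\}. \tag{2}$$

The contributions, summarized in Table I, are the following.

(1) If the agents observe and exchange whole loss functions, then $\mathcal R(T)\le 272\,NGDHn$ is achievable for all $T$ on every connected graph (Theorem 2). Under the assumptions of [1], gradients suffice for a bound of this order if there is no speed limit (Theorem 3). The $O(\sqrt T)$ bound of [1] can therefore be improved to $O(1)$, even with latency.

(2) Without regularity in time, the minimax regret of deterministic algorithms with gradient feedback is $\Theta(NGDH\,\Gamma)$ in every dimension (Theorems 1 and 5).

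(3) Every algorithm, even a randomized one with function feedback, has worst-case regret $\Omega(NGDH\min\{\Gamma,\sqrt n\})$ on instances that satisfy the assumptions of [1] (Theorem 4). This is tight when $n\ge\Gamma^2$ or $n$ is fixed, and tight within $O(\sqrt{\log(eK)})$ otherwise. With latency, the order $T$ of the dynamic regret in [1] cannot be improved (Theorem 6).

The constants in the lower bounds depend on a graph parameter $\alpha$, defined in Section II. They are absolute for paths, cycles, square grids and complete graphs. To our knowledge, neither a horizon-independent bound on (1) with latency nor a tight $T^{1/3}$ rate has appeared before.

**Table I. Minimax value of $\mathcal R(T)/(NGDH)$ under Assumption 1, up to factors depending on $\alpha$**

| Algorithms | Lower bound | Upper bound |
|---|---|---|
| Deterministic, gradient feedback | $\Gamma$ | $\Gamma$ |
| Deterministic or randomized, function feedback | $\min\{\Gamma,\sqrt n\}$ | $\min\{\Gamma,\ \sqrt{n\log(eK)},\ n\}$ |

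Several ingredients come from earlier work. The flow in Section III is a continuous-time form of delayed gradient averaging [10]. The fact that smoothness makes disagreement a second-order cost is familiar from decentralized stochastic optimization [11]. The potential in Section IV combines exponential weights over a sequence of scales, as in chaining [12] and multilevel entropic regularization [13]. Cancelling a stability term by a small informational advantage is the idea behind learning with hints [14], [15]. The proof of Theorem 5 uses a resisting oracle in the sense of [16].

Section II collects the tools. Sections III and IV give the algorithms, Section V proves the lower bounds, and Section VI lists what remains open.

## II. Notations and Preliminaries

**Notations:** $\|\cdot\|$ is the Euclidean norm or the operator norm. $\mathbb B(R)$ is the closed ball of radius $R$ about $0$, and $x^{(k)}$ is the $k$th coordinate of $x$. $\operatorname{Lip}(F)$ is the Lipschitz constant of $F$, and $a_+=\max\{a,0\}$.

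**Graph Theory:** The agents form a connected undirected graph on $\mathcal V=\{1,\dots,N\}$, $N\ge2$, with hop distance $d(i,j)$ and diameter $\Delta$. The graph is *$\alpha$-spread* if there are sets $\mathcal A,\mathcal B\subset\mathcal V$ with

$$|\mathcal A|=|\mathcal B|\ge\alpha N,\qquad d(\mathcal A,\mathcal B)\ge\alpha\Delta>0 .$$

Every connected graph is $1/N$-spread. Paths, cycles, square grids and complete graphs are $1/4$-spread.

**Convex Analysis:** For $0<\kappa<\infty$, let $h_\kappa(s)=\kappa s^2/2$ on $[0,1/\kappa]$ and $h_\kappa(s)=s-1/(2\kappa)$ for larger $s$. Then

$$h_\kappa(s)-\lambda s\ge-\lambda^2/(2\kappa),\qquad 0\le\lambda\le1. \tag{3}$$

For a closed convex set $C$, the function $W_{\kappa,C}(x)=h_\kappa(\operatorname{dist}(x,C))$ is a Moreau envelope of the distance to $C$. It is convex and 1-Lipschitz, and its gradient is $\kappa$-Lipschitz. Its value and gradient vanish on $C$.

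**Probability:** A variable $X$ is *$\sigma$-sub-Gaussian* if $\mathbb Ee^{\lambda X}\le e^{\lambda^2\sigma^2/2}$ for all real $\lambda$. Then $\mathbb EX^2\le\sigma^2$ and $\mathbb P(X>w)\le e^{-w^2/(2\sigma^2)}$ for $w\ge0$. We use four standard facts.

- **(P1)** Marginals of log-concave functions are log-concave [17].
- **(P2)** Let $Y$ have density proportional to $e^{-V(y)-\|y-y_0\|^2/(2\sigma^2)}$ with $V$ convex. If $\psi$ is 1-Lipschitz, then $\psi(Y)-\mathbb E\psi(Y)$ is $\sigma$-sub-Gaussian [18].
- **(P3)** A centered variable with values in an interval of length $2\sigma$ is $\sigma$-sub-Gaussian [19].
- **(P4)** For probability measures $\mu,\pi$ and $\eta>0$, one has $-\eta^{-1}\log\int e^{-\eta\psi}d\pi\le\int\psi\,d\mu+\eta^{-1}\mathrm{KL}(\mu\|\pi)$ [19].

## III. Distributed Online Optimization with Gradient Feedback

### A. Problem Formulation and Regrets

**Assumption 1.** Each $f_{i,t}:\mathbb R^n\to\mathbb R$ is convex, continuously differentiable, and measurable in $t$. Its gradient has norm at most $G$ and is $\beta$-Lipschitz, where $\beta\in[G/D,\infty]$. The value $\beta=\infty$ imposes no smoothness bound.

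Each link has latency $\tau>0$, so $H=\tau\Delta$. An *algorithm* maps each instance $(f_{i,t})$ to measurable trajectories $x_j(t)\in\mathbb R^n$, and $x_j(t)$ may depend only on

$$\{f_{i,s}:\ i\in\mathcal V,\ \ s<t-\tau\,d(i,j)\}. \tag{4}$$

We call this *function feedback*. The agents know the graph and the constants of the problem. A randomized algorithm may also use a shared random seed, which is independent of the instance.

A deterministic algorithm has *gradient feedback* if it learns about $f_{i,t}$ only through its value and gradient at $x_i(t)$. Formally, its trajectories do not change when the instance is replaced by another one with the same values and gradients at these points. The flow of [1] observes its losses in this way.

Until further notice we rescale space by $D$, time by $H$ and losses by $GD$. Then $G=D=H=1$, the smoothness is $\kappa$, and the horizon is $K$. Put

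$$\bar f_t=\frac1N\sum_i f_{i,t},\qquad \mathcal L(t)=\frac1N\sum_j\bar f_t(x_j(t)),\qquad R(z)=\int_0^K\big(\mathcal L(t)-\bar f_t(z)\big)dt .$$

Then $\mathcal R(T)=NGDH\sup_{\|z\|\le1}R(z)$. All derivations use these units, and all theorems are stated in the original ones.

### B. Algorithm Design

Let $g_j(t)=\nabla f_{j,t}(x_j(t))$ and $\bar g=\frac1N\sum_jg_j$. Each agent uses its own gradient in place of the part of the average that has not yet arrived:

$$x_j(t)=-\eta\int_0^{(t-1)_+}\bar g(s)\,ds-\eta\int_{(t-1)_+}^tg_j(s)\,ds. \tag{5}$$

On each unit interval this is $\dot x_j=-\eta\nabla f_{j,t}(x_j)$ plus an input determined by the past. A solution exists by Carathéodory's theorem, and it is unique because gradients of convex functions are monotone. Thus (5) respects (4) and has gradient feedback.

### C. Static Regret

Averaging (5) shows that $\bar x=\frac1N\sum_jx_j$ obeys $\dot{\bar x}=-\eta\bar g$, with no delay. Hence, for $\|z\|\le1$,

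$$\int_0^K\bar g^{\mathsf T}(\bar x-z)\,dt=\frac{\|z\|^2-\|\bar x(K)-z\|^2}{2\eta}\le\frac1{2\eta}.$$

Also $\|x_i-x_j\|\le2\eta$, so

$$f_{i,t}(x_j)-f_{i,t}(x_i)-g_i^{\mathsf T}(x_j-x_i)\le\min\{4\eta,\,2\kappa\eta^2\}.$$

Add the inequality $f_{i,t}(x_i)-f_{i,t}(z)\le g_i^{\mathsf T}(x_i-z)$, average over $i$ and $j$, and integrate. This gives

$$R(z)\le\frac1{2\eta}+K\min\{4\eta,\,2\kappa\eta^2\}.$$

For $\eta=1/(2\Gamma)$ the right side is at most $3\Gamma$. This proves the first bound.

**Theorem 1.** *Under Assumption 1, on every connected graph and for every given $T\ge H$, the flow (5) with this gain satisfies $\mathcal R(T)\le3NGDH\,\Gamma$.*

## IV. Distributed Online Optimization with Constant Regret

The loss in Theorem 1 comes from disagreement among the agents. We now let each agent perturb a common probability distribution *linearly* in its own recent loss. The average of the perturbed distributions then responds to the global loss without delay. By Jensen's inequality, playing the means of these distributions costs nothing extra.

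In Sections IV-A and IV-B the losses need only be convex and 1-Lipschitz. We subtract constants so that $f_{i,t}(0)=0$.

### A. Algorithm Design

Put $\sigma_k=\sigma4^{-k}$ and $\eta_k=(c/\sigma)2^k$. Then $\eta_k\sigma_k=c2^{-k}$ and $\eta_k\sigma_k^2=c\sigma8^{-k}$. We use one of two choices of the parameters and of probability measures $\pi_k$. The constants $\epsilon$ and $\Lambda$ are used only in the analysis.

| Case | $\pi_k$ | $\sigma$ | $c$ | $\epsilon$ | $\Lambda$ |
|---|---|---|---|---|---|
| Uniform | uniform on $\mathbb B(5\cdot4^{-k})$ | $7$ | $1/12$ | $0$ | $\log5$ |
| Gaussian | $\mathcal N(0,\sigma_k^2I)$ | $n^{-1/2}$ | $1/(12\sqrt{\log(eK)})$ | $1/K$ | $8$ |

For a convex Lipschitz function $F$ and a depth $m$, define $\Phi_m^F=F$ and

$$\Phi_{k-1}^F(y)=-\frac1{\eta_k}\log\int e^{-\eta_k\Phi_k^F(y+\zeta)}\,\pi_k(d\zeta),\qquad k=m,\dots,1. \tag{6}$$

These functions are Lipschitz, and they are convex by (P1). The recursion is monotone in $F$ and commutes with adding constants. The potential is $\Psi_m(F)=\Phi_0^F(0)$.

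Associate with $F$ the Markov chain $Y_0=0$, $Y_k=Y_{k-1}+\zeta_k$, where $\zeta_k$ has conditional law proportional to $e^{-\eta_k\Phi_k^F(Y_{k-1}+\zeta)}\pi_k(d\zeta)$. Let $\mathbb E_k$ denote conditioning on $Y_0,\dots,Y_k$. For Lipschitz functions $u$ and $g$, put

$$\mathsf d_ku=\mathbb E_ku(Y_m)-\mathbb E_{k-1}u(Y_m),$$

$$M(u)=\sum_{k=1}^m\eta_k\,\mathsf d_ku,\qquad Q(u,g)=\sum_{k=1}^m\eta_k\,\mathbb E[\mathsf d_ku\;\mathsf d_kg].$$

The form $Q$ is symmetric and bilinear. Orthogonality of martingale differences gives

$$\mathbb EM(u)=0,\qquad \mathbb E[M(u)g(Y_m)]=Q(u,g). \tag{7}$$

Divide time into blocks $[b-1,b)$, $b\ge1$. Let $F_b$ be the integral of $\bar f_t$ over the blocks $b-2,b-4,\dots$, with $F_1=F_2=0$. Every agent knows $F_b$ when block $b$ starts. During this block, all agents use the chain of $F_b$ with depth $m=b$, and agent $j$ plays

$$x_j(t)=\mathbb E\big[(1-6M(u_{j,t}))\,Y_m\big],\qquad u_{j,t}=\int_{b-1}^tf_{j,s}\,ds. \tag{8}$$

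This algorithm is deterministic and respects (4).

### B. Static Regret

In Steps 1–4, $F$ is convex and Lipschitz, and $u$ and $g$ are convex and 1-Lipschitz. Expectations refer to the chain of $F$. Define

$$Z_k=\Phi_k^{F+u}(Y_k)-\Phi_k^F(Y_k),\qquad X_k=Z_k-\mathbb E_{k-1}Z_k .$$

**Step 1: concentration.** *Given $Y_0,\dots,Y_{k-1}$, both $\mathsf d_ku$ and $X_k$ are $\sigma_k$-sub-Gaussian. In the uniform case both have absolute value at most $2\sigma_k$.*

Let $\psi_k^\lambda(y)$ be the expectation of $u(Y_m)$ for the chain of $F+\lambda u$ started at $Y_k=y$. Differentiating (6) and using backward induction gives $\partial_\lambda\Phi_k^{F+\lambda u}=\psi_k^\lambda$. Therefore

$$\mathbb E_ku(Y_m)=\psi_k^0(Y_k),\qquad Z_k=\int_0^1\psi_k^\lambda(Y_k)\,d\lambda. \tag{9}$$

In the uniform case, steps $k,\dots,m$ of any of these chains have total length at most $\frac{20}{3}4^{-k}\le\sigma_k$. Both variables in (9) therefore lie within $\sigma_k$ of $u(Y_{k-1})$, and (P3) applies.

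In the Gaussian case, (P2) applies with $\sigma_k$ to the $k$th transition law of each of these chains. For a 1-Lipschitz $\psi$ and a unit vector $v$, the derivative of $y\mapsto\mathbb E[\psi(Y_k)\mid Y_{k-1}=y]$ along $v$ equals

$$\sigma_k^{-2}\operatorname{Cov}\big(\psi(Y_k),\,v^{\mathsf T}Y_k\mid Y_{k-1}=y\big).$$

By (P2) and Cauchy–Schwarz, this has absolute value at most 1. By induction, every $\psi_k^\lambda$ with $0\le\lambda\le1$ is 1-Lipschitz. Applying (P2) to (9) proves the claim.

**Step 2: growth of the potential.** We show that

$$\Psi_m(F+u)-\Psi_m(F)\ge\mathbb Eu(Y_m)-3Q(u,u)-\epsilon. \tag{10}$$

By (6), $Z_{k-1}=-\eta_k^{-1}\log\mathbb E_{k-1}e^{-\eta_kZ_k}=\mathbb E_{k-1}Z_k-\delta_k$, where

$$\delta_k=\eta_k^{-1}\log\mathbb E_{k-1}e^{-\eta_kX_k}\in[0,\ \eta_k\sigma_k^2/2].$$

Put $e_k=\mathbb E_ku(Y_m)-Z_k$. Since $Z_m=u(Y_m)$, we have $e_k=\mathbb E_k\sum_{l>k}\delta_l$. Consequently

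$$0\le\eta_ke_k\le c^24^{-k}/14,\qquad \mathbb Ee_k\le e_0 .$$

Moreover $X_k=\mathsf d_ku-(e_k-\mathbb E_{k-1}e_k)$, so

$$\eta_k\mathbb EX_k^2\le2\eta_k\mathbb E(\mathsf d_ku)^2+2\eta_k\mathbb Ee_k^2\le2\eta_k\mathbb E(\mathsf d_ku)^2+\tfrac17c^24^{-k}e_0. \tag{11}$$

For real $w$ and $\lambda\ge1$,

$$e^{-w}\le1-w+w^2+\mathbf 1_{\{w<-1\}}\,e^{1-\lambda(w+1)} .$$

Take $w=\eta_kX_k$ and $\lambda=4^k/c^2$. By Step 1,

$$\delta_k\le\eta_k\mathbb E_{k-1}X_k^2+\rho_k,$$

where $\rho_k=0$ in the uniform case and $\rho_k=\eta_k^{-1}e^{1-4^k/(2c^2)}$ in the Gaussian case. In the latter case,

$$\sum_k\rho_k\le c^{-1}e^{1-2/c^2}\le e^{-1/c^2}\le\epsilon/2 .$$

Summing over $k$ and using (11) gives $e_0\le2Q(u,u)+e_0/21+\epsilon/2$. Hence $e_0\le3Q(u,u)+\epsilon$, which is (10).

**Step 3: the loss of one agent.** For $x=\mathbb E[(1-6M(u))Y_m]$ we show that

$$g(x)\le\mathbb Eg(Y_m)-6Q(u,g)+\epsilon. \tag{12}$$

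In the uniform case $|M(u)|\le2c=1/6$. Thus $1-6M(u)$ is a probability density, and (12) follows from Jensen's inequality and (7).

In the Gaussian case, let $\phi$ be $g$ minus a supporting affine function at $x$, so that $0\le\phi(y)\le2\|y-x\|$. Write $M=M(u)$. By (7) and the definition of $x$,

$$\mathbb Eg(Y_m)-6Q(u,g)-g(x)=\mathbb E[(1-6M)\phi(Y_m)]\ge-2\sqrt{\mathbb E(6M-1)_+^2\;\mathbb E\|Y_m-x\|^2}.$$

By Step 1, $6M$ is $\sqrt v$-sub-Gaussian with $v=12c^2$. Hence

$$\mathbb E(6M-1)_+^2\le\int_0^\infty2w\,e^{-(1+w)^2/(2v)}dw\le2v\,e^{-1/(2v)}\le(eK)^{-6}.$$

Step 1, applied also to linear functions, gives

$$\mathbb E\|Y_m-\mathbb EY_m\|^2\le n\sum_k\sigma_k^2\le\tfrac1{15},\qquad \|x-\mathbb EY_m\|\le6\sum_k\eta_k\sigma_k^2\le\tfrac1{14}.$$

So $\mathbb E\|Y_m-x\|^2\le1/4$, and the error in (12) is at most $(eK)^{-3}\le\epsilon$.

**Step 4: size of the potential.** For $\|z\|\le1$ we show that

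$$\Psi_m(F)\le F(z)+4^{-m}\operatorname{Lip}(F)+\Lambda n\sigma/c. \tag{13}$$

Let $Y_0'=0$, and let $Y_1',\dots,Y_m'$ be independent with the following laws.

- In the uniform case, $Y_k'$ is uniform on $z+\mathbb B(4^{-k})$. This ball lies in $Y_{k-1}'+\mathbb B(5\cdot4^{-k})$. Given $Y'_{k-1}$, the law of $Y_k'-Y_{k-1}'$ therefore has divergence $n\log5$ from $\pi_k$.
- In the Gaussian case, $Y_k'\sim\mathcal N(z,\sigma_k^2I)$. The divergence is $\|Y_{k-1}'-z\|^2/(2\sigma_k^2)$, and its mean is at most $8n$.

In both cases (P4) gives $\mathbb E\Phi_{k-1}^F(Y_{k-1}')\le\mathbb E\Phi_k^F(Y_k')+\Lambda n/\eta_k$. Summing over $k$ and using $\mathbb E\|Y_m'-z\|\le4^{-m}$ proves (13).

We also need to compare depths. Bound $F$ below by a supporting affine function at $y$. Unit linear functionals are $\sigma_k$-sub-Gaussian under $\pi_k$, so

$$-\eta_k^{-1}\log\int e^{-\eta_kF(y+\zeta)}\pi_k(d\zeta)\ge F(y)-\tfrac12\eta_k\sigma_k^2\operatorname{Lip}(F)^2 .$$

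Use this for $k=m+1$ and $k=m+2$. Monotonicity of (6) gives

$$\Psi_m(F)-\Psi_{m+2}(F)\le8^{-m}\operatorname{Lip}(F)^2. \tag{14}$$

**Step 5: summation.** We may set the losses after time $K$ to zero. In block $b$, put $\bar u_t=\frac1N\sum_ju_{j,t}=\int_{b-1}^t\bar f_s\,ds$. Apply (12) with $u=u_{j,t}$ and $g=\bar f_t$, and average over $j$. Since $Q$ is bilinear,

$$\mathcal L(t)\le\mathbb E\bar f_t(Y_m)-6Q(\bar u_t,\bar f_t)+\epsilon .$$

Let $u=\int_{b-1}^b\bar f_t\,dt=F_{b+2}-F_b$. By symmetry of $Q$ and Fubini's theorem, $\int_{b-1}^bQ(\bar u_t,\bar f_t)\,dt=\frac12Q(u,u)$. With (10) this gives

$$\int_{b-1}^b\mathcal L(t)\,dt\le\mathbb Eu(Y_m)-3Q(u,u)+\epsilon\le\Psi_b(F_{b+2})-\Psi_b(F_b)+2\epsilon .$$

Sum over $b\le\lceil K\rceil$, separately for odd and even $b$. Note that $\Psi_b(0)=0$ and $\operatorname{Lip}(F_{b+2})\le b$. By (14), the changes of depth cost at most $\sum_bb^28^{-b}\le1$ in total. Apply (13) to the last term of each parity, using $b4^{-b}\le1/4$. The result is

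$$R(z)\le2\Lambda n\sigma/c+\tfrac32+2\epsilon\lceil K\rceil .$$

Substituting the two sets of parameters yields the main upper bound.

**Theorem 2.** *Let the losses be convex, $G$-Lipschitz and measurable in $t$. On every connected graph, the function-feedback algorithm (8) satisfies the following.*

*(i) In the uniform case, $\mathcal R(T)\le272\,NGDH\,n$ simultaneously for all $T$.*

*(ii) In the Gaussian case, tuned to a given $T\ge H$, $\mathcal R(T)\le200\,NGDH\sqrt{n\log(eT/H)}$.*

**Remark 1.** The two geometric sequences have different roles. Summability of $\eta_k\sigma_k$ controls the density $1-6M$. Summability of $1/\eta_k$ removes the $\log T$ term that exponential weights with a single rate would leave in (13).

### C. Static Regret under the Assumptions of Sun and Hu

Three assumptions of [1] are relevant. Its Assumption 6 bounds the offline minimizer, which provides $D$. Its Assumption 8 bounds the losses on bounded sets, uniformly in $t$. By convexity, this bounds their gradients on $\mathbb B(2D)$ by some $G$. Its Assumption 9 bounds $\sum_i\partial_tf_{i,t}(x_i)$ over all $(x_1,\dots,x_N)$. Varying one $x_i$ shows that $t\mapsto f_{i,t}(x)-f_{i,t}(0)$ is $L$-Lipschitz for some $L$ independent of $x$.

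Under these conditions an agent can reconstruct its loss from gradients. Rescale as before, so that the gradients have norm at most 1 on $\mathbb B(2)$ and $f_{i,t}(0)=0$. Keep the name $L$ for the rescaled constant.

Fix an integer $p\ge2$, a finite $1/p$-net of $\mathbb B(2)$, and a time cell of length $\delta$. At the start of the cell, each agent makes a fast *sweep*. For every net point $x$ it visits $lx/p$, $l=1,\dots,p$, and reads the gradient $g_{x,l}$ there.

Drop the agent index. For every $t$ in the cell and $1\le l<p$, convexity at the time of the reading gives

$$f_t\big(\tfrac lpx\big)-f_t\big(\tfrac{l-1}px\big)-2L\delta\ \le\ \tfrac1p\,g_{x,l}^{\mathsf T}x\ \le\ f_t\big(\tfrac{l+1}px\big)-f_t\big(\tfrac lpx\big)+2L\delta .$$

Thus $v_x=\frac1p\sum_{l<p}g_{x,l}^{\mathsf T}x$ is within $2/p+2pL\delta$ of $f_t(x)$. The function

$$\tilde f(y)=\max_x\ \{v_x+g_{x,p}^{\mathsf T}(y-x)\}$$

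is convex and 1-Lipschitz. On $\mathbb B(2)$ it is within $4/p+2(p+1)L\delta$ of $f_t$. The upper estimate follows from convexity, and the lower one from taking the net point nearest to $y$.

In block $b$, choose $p$ large, then the cells short, and then the sweeps short. We can arrange that both the approximation error and the total sweeping time are at most $2^{-b}/5$. All agents sweep simultaneously.

Define surrogate losses equal to $0$ during the sweeps and to $\tilde f$ on the rest of each cell. Outside the sweeps, play the uniform version of (8) for the surrogates. Its decisions lie in $\mathbb B(5/3)$.

The true integrand of $R(z)$ exceeds the surrogate one by at most 3 during the sweeps, and by at most twice the approximation error at other times. The total excess is at most $\sum_b2^{-b}=1$. Theorem 2(i) now gives the following.

**Theorem 3.** *Let the losses be convex and continuously differentiable. Suppose that, for $x\in\mathbb B(2D)$, $\|\nabla f_{i,t}(x)\|\le G$ and $t\mapsto f_{i,t}(x)-f_{i,t}(0)$ is $L$-Lipschitz. Given $G$, $D$ and $L$, a deterministic gradient-feedback algorithm with no speed limit achieves*

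$$\mathcal R(T)\le273\,NGDH\,n\qquad\text{for all }T$$

*on every connected graph. In particular, constant static regret is achievable under Assumptions 6, 8 and 9 of [1], with known constants.*

**Remark 2.** Theorems 2 and 3 concern what the available information permits. Their algorithms exchange functions and evaluate high-dimensional integrals. They are not claimed to be as economical as (5) or the flow of [1].

## V. Lower Bounds

### A. Construction of the Losses

Let the graph be $\alpha$-spread, and let $K\ge1$. Replacing $\kappa$ by $\min\{\kappa,\sqrt K\}$ shrinks the class of instances and leaves $\Gamma$ unchanged. So we may assume

$$\Gamma^3=\kappa K,\qquad 1\le\Gamma^2\le K .$$

**The functions.** Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals 1 on $(-\infty,1/2]$ and 0 on $[1,\infty)$. Put $\ell_k(x)=\gamma\,x^{(k)}\chi(\|x\|)$. The absolute constant $\gamma\in(0,1]$ is chosen so that $\|\nabla\ell_k\|\le1$ and $\|\nabla^2\ell_k\|\le1/2$ in every dimension.

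Let $W_0=W_{1,\mathbb B(1/4)}$. The Hessian of $\ell_k$ vanishes outside the shell $1/2\le\|x\|\le1$, and $\nabla^2W_0\succeq I/2$ on this shell. So $W_0+a\ell_k$ is convex for $|a|\le1$. Our instances have the form

$$f_{i,t}=\tfrac13\big(W_0+a_i(t)\,\ell_{k(t)}+W_{\kappa,C_{i,t}}\big),\qquad|a_i(t)|\le1, \tag{15}$$

and satisfy Assumption 1.

The sets $C_{i,t}$ will share a point $z\in\mathbb B(1/4)$. Then $3f_{i,t}(z)\le1/4$, while $3f_{i,t}(x)\ge9/32$ for $\|x\|\ge1$. Hence all local, global and offline minimizers lie in $\mathbb B(1)$.

**The blocks.** Let $\mathcal A,\mathcal B$ be the two spread sets, and put $\bar\alpha=|\mathcal A|/N\in[\alpha,1/2]$. Split the agents into

$$\mathcal V_A=\{j:d(j,\mathcal A)\le d(j,\mathcal B)\},\qquad \mathcal V_B=\mathcal V\setminus\mathcal V_A .$$

Let $w_A=|\mathcal V_A|/N$ and $w_B=1-w_A$. Information needs time at least $\theta=\alpha/2$ to pass from $\mathcal B$ to $\mathcal V_A$, or from $\mathcal A$ to $\mathcal V_B$.

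Use $J=\lceil K\rceil$ consecutive blocks of length $\theta$. They fit in $[0,K]$. Let $\omega(t)\in[0,1]$ consist of one smooth bump inside each block, with integral $\theta/2$ and $|\dot\omega|=O(1/\theta)$. Set $\omega=0$ after the last block.

**The signs.** Let $0<q\le1/4$. Independently for each block $b$, draw a uniform sign $\xi$ and, independently of it, set

$$(U_b,U_b')=\begin{cases}(\xi,\xi)&\text{with probability }1-q,\\ (\xi,0)&\text{with probability }qw_B,\\ (0,\xi)&\text{with probability }qw_A.\end{cases} \tag{16}$$

In block $b$, let $a_i=\omega U_b$ on $\mathcal A$, $a_i=-\omega U_b'$ on $\mathcal B$, and $a_i=0$ elsewhere. The mean coefficient is $\bar\alpha\omega S_b$, where $S_b=U_b-U_b'\in\{0,\pm1\}$ is symmetric and $\mathbb E|S_b|=q$.

The two groups usually cancel each other, but occasionally one of them is silent. The silent side then does not know the sign, and the other side does not know about the silence.

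**The basic inequality.** Suppose that the sets $C_{i,t}$ are nonrandom and that the index $k$ used in block $b$ is determined by the earlier blocks. Condition on these blocks and on the seed, and fix $t$ in block $b$. By (4), $x_j(t)=y_j(U_b)$ for $j\in\mathcal V_A$ and $x_j(t)=y_j(U_b')$ for $j\in\mathcal V_B$, for some maps $y_j$. From (16),

$$\mathbb E[S_b\,\ell_k(x_j)]=\begin{cases}\ \ \,qw_B\,\mathbb E[\xi\,\ell_k(y_j(\xi))],&j\in\mathcal V_A,\\ -qw_A\,\mathbb E[\xi\,\ell_k(y_j(\xi))],&j\in\mathcal V_B.\end{cases}$$

Write $\sum'$ for the sum over $(i,j)\in\mathcal V_A\times\mathcal V_B$. Averaging over the agents gives

$$\frac1N\sum_j\mathbb E[S_b\,\ell_k(x_j)]=\frac q{N^2}{\sum}'\,\mathbb E\big[\xi\big(\ell_k(y_i(\xi))-\ell_k(y_j(\xi))\big)\big].$$

The points $y_i(\xi)$ and $y_j(\xi)$ are the actual decisions in the first case of (16), which has probability at least $3/4$. Therefore

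$$\frac1N\sum_j\mathbb E[S_b\,\ell_k(x_j)]\ge-\frac{4q}{3N^2}{\sum}'\,\mathbb E\,|\ell_k(x_i)-\ell_k(x_j)|. \tag{17}$$

So the agents can profit from the rare blocks only by disagreeing in the ordinary ones.

For a parameter $\nu\in[1,\Gamma^2]$, we choose

$$c_0=\frac{\alpha\gamma}{48},\qquad q=\frac{c_0\nu}J .$$

Since $\nu\le J$ and $\nu^{3/2}\le\kappa J$, this choice satisfies

$$q\le c_0\le\frac14,\qquad \frac q\kappa\le\frac{c_0}{\sqrt\nu}. \tag{18}$$

### B. Static Regret with Function Feedback

Take $\nu=\min\{n,\lfloor\Gamma^2\rfloor\}$ and $r=1/(4\sqrt\nu)$. Let every $C_{i,t}$ be the box $C=[-r,r]^\nu\times\{0\}^{n-\nu}$, which lies in $\mathbb B(1/4)$.

In block $b$, use the coordinate $k=1+\#\{b'<b:S_{b'}\ne0\}$. Call the block *active* if $k\le\nu$. In inactive blocks, omit the term $a_i\ell_k$. By Markov's inequality, each block is active with probability at least $1-qJ/\nu\ge3/4$.

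Each coordinate $k\le\nu$ is used by at most one block with $S_b\ne0$. Set $z^{(k)}=-rS_b$ for that block, and set all remaining coordinates of $z$ to zero. Then $z\in C$, and in every active block

$$3\bar f_t(z)=-\bar\alpha\,\omega\,\gamma\,r\,|S_b| .$$

Let $s_j=\operatorname{dist}(x_j,C)$. We have $|\ell_k(x_j)|\le\gamma(r+s_j)$ and $w_Aw_B\le1/4$, so

$$\frac1{N^2}{\sum}'\,|\ell_k(x_i)-\ell_k(x_j)|\le\gamma\Big(\frac r2+\frac1N\sum_js_j\Big).$$

Condition on the seed and on a past for which block $b$ is active. By (17), (3) and $W_0\ge0$,

$$3\,\mathbb E\mathcal L(t)\ge-\tfrac23\bar\alpha\omega\gamma qr+\frac1N\sum_j\mathbb E\big[h_\kappa(s_j)-\tfrac43qs_j\big]\ge-\tfrac23\bar\alpha\omega\gamma qr-\frac{q^2}\kappa .$$

On the other hand, $3\,\mathbb E\bar f_t(z)=-\bar\alpha\omega\gamma qr$. By (18), the expected contribution of this block to $R(z)$ is at least

$$\frac{\theta q}3\Big(\frac{\alpha\gamma r}6-\frac q\kappa\Big)\ge\frac{\theta q\,c_0}{3\sqrt\nu}. \tag{19}$$

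Outside the active blocks, $\mathcal L(t)\ge0=\bar f_t(z)$. Summing (19) gives $\mathbb ER(z)\ge\theta c_0^2\sqrt\nu/4$. Some realization of the signs attains this bound in expectation over the seed.

These instances have bounded minimizers and gradients, and they vanish at the origin. They are smooth in $t$, with $|\partial_tf_{i,t}|=O(1/\alpha)$ on all of $\mathbb R^n$. They therefore satisfy Assumptions 5–10 of [1], with constants independent of $T$. We have proved the following.

**Theorem 4.** *There is an absolute constant $c_*>0$ with this property. On every $\alpha$-spread graph, for all $n\ge1$ and $T\ge H$, and for every randomized algorithm with function feedback, some instance satisfying Assumption 1 has*

$$\mathbb E\,\mathcal R(T)\ge c_*\alpha^3\,NGDH\,\min\{\Gamma,\sqrt n\}.$$

*The instance also satisfies Assumptions 5–10 of [1], with constants independent of $T$.*

**Remark 3.** Averaging over the agents is essential in Theorems 1–3. Take $k=1$, $C_{i,t}=\mathbb R^n$ and $(U_b,U_b')=(\xi,0)$ in every block. An agent in $\mathcal B$ then has nonnegative expected global loss, while the best fixed point gains $\Omega(\alpha^2\sqrt K)$. This is the usual argument for individual regret [6], and it applies already for $n=1$.

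### C. Static Regret with Gradient Feedback

Fix a deterministic algorithm with gradient feedback. Take $\nu=\Gamma^2$, and use $k=1$ in every block. First run the algorithm on (15) with $C_{i,t}=\mathbb R^n$. Its trajectories satisfy (17).

Let $S=\sum_bS_b$. Let $z^{(1)}=-\frac14\operatorname{sgn}S$, with all other coordinates zero. Now replace $C_{i,t}$ by the segment $[z,x_i(t)]$. The added term has zero value and zero gradient at $x_i(t)$, so the algorithm produces the same trajectories. The added term also vanishes at $z$.

The added terms do charge for disagreement. Suppose $\|x_j-z\|\ge\|x_i-z\|$, and let $y\in[z,x_i]$. Then

$$\|x_i-y\|=\|x_i-z\|-\|y-z\|\le\|x_j-y\|,$$

and so $\operatorname{dist}(x_j,C_{i,t})\ge\|x_i-x_j\|/2$. For each pair of agents this applies in at least one order.

Combine this with (17), $\bar\alpha\le1/2$, $\operatorname{Lip}(\ell_1)\le1$ and (3). On the modified instance, for $t$ in any block,

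$$3\,\mathbb E\mathcal L(t)\ge\frac1{N^2}{\sum}'\,\mathbb E\Big[h_\kappa\Big(\frac{\|x_i-x_j\|}2\Big)-\frac{4q}3\cdot\frac{\|x_i-x_j\|}2\Big]\ge-\frac{q^2}\kappa .$$

After the last block, $\mathcal L(t)\ge0$. By (18),

$$3\,\mathbb E\int_0^K\mathcal L(t)\,dt\ge-\theta Jq^2/\kappa\ge-\theta c_0^2\sqrt\nu. \tag{20}$$

For the comparator, put $v=qJ=c_0\nu$. Then $\mathbb ES^2=v$ and $\mathbb ES^4\le v+3v^2$. Hölder's inequality gives

$$\mathbb E|S|\ge\frac{(\mathbb ES^2)^{3/2}}{(\mathbb ES^4)^{1/2}}\ge\frac v{\sqrt{1+3v}}\ge\frac{c_0\sqrt\nu}2 .$$

Consequently

$$3\,\mathbb E\int_0^K\bar f_t(z)\,dt=-\frac{\bar\alpha\gamma\theta}8\,\mathbb E|S|\le-3\theta c_0^2\sqrt\nu. \tag{21}$$

By (20) and (21), $\mathbb ER(z)\ge\frac23\theta c_0^2\,\Gamma$. Some realization attains this value, which matches Theorem 1.

**Theorem 5.** *There is an absolute constant $c_*>0$ with this property. On every $\alpha$-spread graph, for all $n\ge1$ and $T\ge H$, and for every deterministic algorithm with gradient feedback, some instance satisfying Assumption 1 has*

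$$\mathcal R(T)\ge c_*\alpha^3NGDH\,\Gamma=c_*\alpha^3N\min\Big\{GD\sqrt{HT},\ \big(\beta G^2D^4H^2T\big)^{1/3}\Big\}.$$

**Remark 4.** If the agents move at speed at most $v$, so do the endpoints of the segments $C_{i,t}$. The instance is then Lipschitz in time, uniformly in $x$, with constant $O(Gv+GD/(\alpha H))$. Theorem 3 avoids this lower bound because its sweeps are much faster than the variation of the losses.

### D. Dynamic Regret

The dynamic regret $\mathcal R_d(T)$ is obtained from (1) by replacing $z$ with a minimizer of $\sum_if_{i,t}$ at each time. Use the instance of Section V-B with $\nu=1$ and $q=c_0$, but keep $k=1$ and keep every block active. Condition (18) still holds.

In block $b$, compare with the point whose first coordinate is $-rS_b$ and whose other coordinates are zero. The estimate (19) applies to each of the $J\ge K$ blocks, and each contributes at least $\theta c_0^2/3$. The true minimizers do at least as well as these points. This gives the last result.

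**Theorem 6.** *In the setting of Theorem 4, some instance satisfying the same assumptions has $\mathbb E\,\mathcal R_d(T)\ge c_*\alpha^3NGD\,T$, for an absolute constant $c_*>0$.*

## VI. Conclusions

In continuous time, link latency does not force the agent-averaged static regret to grow. In fixed dimension the regret stays bounded with function feedback. It also stays bounded with gradient feedback if the losses are Lipschitz in time and there is no speed limit. The optimal rate is $T^{1/3}$ for smooth losses and $T^{1/2}$ in general in two situations: in high dimension, and for deterministic gradient feedback without regularity in time.

Three questions remain open.

- The function-feedback bounds differ by a factor of order at most $\sqrt{\min\{n,\log(eK)\}}$.
- The optimal dependence on the graph is not determined when $\alpha$ is small, as for expanders.
- Theorem 5 does not cover randomized gradient feedback in low dimension.
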